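# The Price of Gauge Fixing: Sharp Limits on Reduction Mappings for Low-Rank Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry makes the minimisers of an objective non-isolated, and a reduction mapping can remove this redundancy by eliminating variables. We ask how well such a mapping can perform when its designer knows the symmetry but not the solution. We answer this for the recovery of $M=X^\star X^{\star\top}$ from well-conditioned measurements, where $X^\star$ is an $n\times r$ Gaussian matrix. The unreduced problem has a bounded local condition number. Among all $C^2$ reduction mappings that leave $s<r(r-1)/2$ redundant directions, the best condition number that can be guaranteed on a neighbourhood of fixed radius is of order $nr/(s+1)$. The best basin depth is of order $(s+1)/(nr)$, and no preconditioner changes it. Setting triangular entries to zero attains both orders. In particular, removing the whole continuous symmetry costs a factor proportional to the number of parameters, even for the loss $\|XX^\top-M\|^2$.

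## 1 Introduction

Gradient methods are routinely applied to models with redundant parameters. In low-rank factorisation, for instance, $X$ and $XQ$ represent the same matrix $XX^\top$ for every orthogonal $Q$. The minimisers form a manifold and the Hessian is singular. Convergence is nevertheless linear, because the Polyak–Łojasiewicz (PŁ) inequality holds nearby.

Markou, Ajanthan and Gould [1] study *reduction mappings*, which express some variables as a function of the others. They argue that well-designed reductions improve the condition number. One of their proposed uses is gauge fixing, where the mapping selects representatives of the orbits of a symmetry as a cheap substitute for optimisation on a quotient.

Whether a mapping is well designed depends on its position relative to the minimisers. A gauge, however, is chosen before the minimisers are known. This leads to our question: *how good is the best reduction mapping that can be designed from the symmetry alone?*

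For intuition, take $r=2$ and fix the gauge by setting $X_{12}=0$. If the solution has columns of unit length, its first row typically has length about $n^{-1/2}$. Every rotated solution therefore satisfies the constraint after a change of that size. A circle of exact minimisers, along which gradient descent never had to move, has become a valley of height $O(1/n)$, along which it now must. One might hope that a nonlinear mapping avoids this valley. We prove that *no smooth mapping does better, up to constant factors.*

### 1.1 Contributions

Our lower bounds place no restriction on the slope or curvature of the mapping. They also allow it to meet an orbit many times.

- Theorem 1 shows that every reduction mapping makes the basin of the minimisers shallow.
- Theorem 2 deduces a lower bound of order $nr/(s+1)$ on the condition number.
- Theorem 3 shows that a constant mapping attains both bounds, for every $s$.
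- Corollaries 1 and 2 give a lower bound on iteration counts and cover gauges selected after seeing the target.

These results conflict with the improvement of the Morse–Bott constant stated in [1, Theorem 3]. That statement can fail when the feasible manifold meets the solution manifold obliquely. Appendix A gives a three-dimensional counterexample.

### 1.2 Related Work

Levin, Kileel and Boumal [4] analyse how a given parametrisation affects critical points. Castin et al. [3] show that balanced minimisers are the best conditioned in asymmetric factorisation. The balancing condition leaves an orthogonal symmetry, along whose orbits the conditioning is constant. Drawbacks of particular gauges are known: pinning a node worsens the conditioning of discretised Neumann problems [5], and the low-rank Cholesky factor is discontinuous [6]. Topological obstructions to all gauges go back to Gribov [7] and Singer [8]. The closest result for our group action is that of Dym, Lawrence and Siegel [9], who rule out a continuous choice of orbit representatives. It leaves open whether the defect can be confined to rare targets, and it does not address partial reductions or convergence rates.

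Our combination of topology and concentration is in the spirit of Gromov's waist theorem [10]. We also use the Maurey–Pisier rotation argument [11], the idea of approximate homotopy lifting [12], and Łojasiewicz's retraction by gradient flow, whose consequences for PŁ functions are developed in [13].

## 2 Setup, Notation, and Preliminaries

Let $r\ge2$ and $n\ge16r$. Let $X^\star\in\mathbb R^{n\times r}$ have independent $N(0,1/n)$ entries, and call $M=X^\star X^{\star\top}$ the *target*. For $0\le\alpha\le\frac12$, let $\mathcal F_\alpha$ be the class of losses
$$
f(X)=\tfrac14\big\langle XX^\top-M,\ \mathcal H(XX^\top-M)\big\rangle,\qquad \|\mathcal H-I\|_{\rm op}\le\alpha,
$$
where $\mathcal H$ is a self-adjoint operator on symmetric matrices. These are noiseless matrix sensing losses whose measurements are nearly isometric on all symmetric matrices. We call the case $\mathcal H=I$ the *plain loss*.

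All these losses have the solution manifold $\mathcal S=X^\star O(r)$, of dimension $d=r(r-1)/2$. Let $\mathcal G$ be the event that the singular values of $X^\star$ lie in $[\frac12,\frac32]$. Then $\mathbb P(\mathcal G)\ge1-2e^{-n/32}$ by [14, Theorem II.13].

Fix $R_0=10^{-4}$. On $\mathcal G$, and within distance $R_0$ of $\mathcal S$, every such $f$ has bounded Hessian and satisfies
$$
\|\nabla f\|^2\ge2\mu f \tag{PŁ}
$$
with an absolute constant $\mu>0$ (Lemma 1). The unreduced condition number is therefore $O(1)$.

### 2.1 Reduction Mappings and Their Basins

**Definition 1 (Reduction Mapping [1]).** Split the entries of $X$ into $x_1\in\mathbb R^{nr-k}$ and $x_2\in\mathbb R^k$, with $1\le k\le d$. A $C^2$ map $\Psi:\mathbb R^{nr-k}\to\mathbb R^k$ determines the reduction mapping $\Phi(x_1)=(x_1,\Psi(x_1))$. Its image $\mathcal M$ is the *feasible manifold*. We put
$$
F=f|_{\mathcal M},\qquad \mathcal S_F=\mathcal S\cap\mathcal M,\qquad s=d-k .
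$$

The mapping is fixed independently of $X^\star$. The number $s$ counts the redundant directions that remain, so $s=0$ is complete gauge fixing. Gradients, Hessians and distances on $\mathcal M$ refer to the induced metric, which is the pullback metric of [1].

**Definition 2 (Local Condition Number).** For $0<R\le R_0$, let $\mathcal N_R$ be the set of points of $\mathcal M$ within distance $R$ of $\mathcal S_F$. Let $\beta_F$ be the largest operator norm of the Hessian of $F$ on $\mathcal N_R$, and let $\mu_F$ be its best PŁ constant there. Set $\kappa_F=\beta_F/\mu_F$, with $\kappa_F=\infty$ if $\mathcal S_F=\emptyset$ or $\mu_F=0$.

**Definition 3 (Basin Depth).** Let $\mathcal B_F(h)$ be the union of the components of $\{F<h\}$ that meet $\mathcal S_F$. The *depth* $D(F)$ is the supremum of those $h>0$ for which $F$ satisfies (PŁ) on $\mathcal B_F(h)$ with some positive constant. Set $D(F)=0$ if there is no such $h$ or if $\mathcal S_F=\emptyset$.

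The depth does not depend on the choice of a continuous Riemannian metric. If $0<D(F)<h$, then $\mathcal B_F(h)$ contains a *spurious* critical point, meaning one with $F>0$ (Lemma 2).

**Notation.** Unmarked matrix norms are Frobenius norms, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letters $c,C,C_1$ denote positive absolute constants. Bounds on exceptional events hold for outer probability.

## 3 Main Results

We first bound the performance of an arbitrary mapping, and then exhibit a mapping that attains the bounds. Throughout, put
$$
a=\max\{\alpha,\ (s+1)^{-1/2}\}.
$$

### 3.1 Basin Depth under Arbitrary Reduction Mappings

**Theorem 1 (Every Reduction Has a Shallow Basin).** *Fix a reduction mapping, $\alpha\in[0,\frac12]$ and $u\ge0$. Let*
$$
h=C\,\frac{s+1+u^2}{a^2\,nr},
$$
*and suppose $h\le h_0:=(R_0/3)^2$. Then*
$$
\mathbb P\big(\mathcal G\text{ holds and }D(F)>h\text{ for every }f\in\mathcal F_\alpha\big)\le e^{-u}.
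$$

**Proof Sketch of Theorem 1.** Take $m$ of order $\sqrt{s+1}$. We build a random family of targets, of dimension $2m-1$, containing loops that act on a factor by reflections of $\mathbb R^m$. If every member is close to a target with a deep basin, gradient flow can carry reduced minimisers around these loops. Products of reflections then produce a nonzero homology class of $\mathcal S_F$ in degree $m(m-1)/2>s$, which is impossible. So some member is far from all deep-basin targets. Concentration shows that this distance varies by only $O(m/\sqrt{nr})$ across the family. Appendix B.1 contains the full proof. ∎

For complete gauge fixing we have $a=1$, so the theorem applies at full strength to the plain loss. For a typical target, the reduction misses the minimisers, or loses the PŁ inequality at them, or creates a spurious critical point with loss $O(1/(nr))$.

### 3.2 Conditioning under Arbitrary Reduction Mappings

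A PŁ inequality on a neighbourhood of fixed radius forces a proportionally deep basin. This gives our second bound.

**Theorem 2 (The Price of Removing Redundant Directions).** *For every reduction mapping, $\alpha\in[0,\frac12]$, $0<R\le R_0$ and $u\ge0$,*
$$
\mathbb P\Big(\mathcal G\text{ holds and }\sup_{f\in\mathcal F_\alpha}\kappa_F<c\,R^2a^2\,\frac{nr}{s+1+u^2}\Big)\le e^{-u}.
$$

The proof is in Appendix B.2. For fixed $R$, $u$ and $\alpha>0$, the lower bound has order $nr/(s+1)$. For the plain loss alone it has order $nr/(s+1)^2$, which is the same order when $s$ is bounded.

### 3.3 Optimality of Triangular Reduction Mappings

Go through the rows of $X$ from the top. In row $i$, set the entries in columns $r,r-1,\dots,i+1$ to zero, in that order. Stop when $k$ entries have been pinned. We call this constant mapping the *triangular reduction*. For $k=d$ it is the Cholesky gauge without sign constraints.

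**Theorem 3 (Matching Bounds).** *Let $0<\eta<1$. With probability at least $1-\eta-2e^{-n/32}$, the triangular reduction satisfies*
$$
\kappa_F\le\frac{C}{\eta^2}\,\frac{nr}{s+1},\qquad D(F)\ge c\,\eta^2\,\frac{s+1}{nr}
$$
*for every $f\in\mathcal F_{1/2}$ and every $0<R\le R_0$.*

**Proof Sketch of Theorem 3.** Very close to $\mathcal S$, the part of the gradient that survives the reduction is controlled by the least singular value $\sigma$ of a top block of $X^\star$. Elsewhere in $\mathcal N_R$, invariance of $\mathcal M$ under lower triangular matrices supplies a descent direction. Both cases give $\mu_F\ge c\sigma^2$, and typically $\sigma^2\gtrsim(s+1)/(nr)$. See Appendix B.3. ∎

## 4 Convergence Rate Results and Discussion

A large condition number need not mean slow iterations, but a shallow basin does. Appendix B.4 proves the following two consequences.

**Corollary 1 (Slow Convergence of Descent Methods).** *Suppose $0<D(F)\le h$. Then either $\mathcal N_R$ contains a spurious critical point, or there is $X_0\in\mathcal M$ at distance $R$ from $\mathcal S_F$ with the following property. Every sequence in $\mathcal M$ that starts at $X_0$ and satisfies*
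$$
F(X_t)-F(X_{t+1})\ge\gamma\operatorname{dist}(X_t,X_{t+1})^2,\qquad\gamma>0,
$$
*needs at least $\gamma R^2/(8h)$ steps to enter $\mathcal N_{R/2}$.*

The displayed inequality is the usual sufficient decrease condition. With $h$ from Theorem 1 and fixed $\gamma,R,u$ and $\alpha>0$, the bound is $\Omega(nr/(s+1))$. By contrast, Lemma 1 shows that gradient descent on $f$ with a small constant step halves the distance to $\mathcal S$ in $O(1)$ steps from any point of $\mathcal N_R$.

**Corollary 2 (Choosing the Gauge after Seeing the Target).** *Fix $K$ reduction mappings with $s=0$, and let $0<\eta<1$. With probability at least $1-\eta-2e^{-n/32}$, all of them satisfy*
$$
\kappa_F\ge\frac{cR^2\,nr}{1+\log^2(K/\eta)}
$$
*for the plain loss.*

For example, row pivoting offers at most $n^r$ triangular gauges. Even the best pivot order therefore has condition number $\Omega\big(n/(r\log^2n)\big)$.

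### 4.1 Limitations and Future Directions

Our bounds concern neighbourhoods of all the reduced minimisers. They become trivial as $R\to0$, so they do not determine the asymptotic rate at a single minimiser. They use the Gaussian law of the target, and they do not apply to mappings built from a warm start.

For the plain loss with growing $s$, Theorems 2 and 3 differ by a factor of order $s+1$. We have not closed this gap. It arises in Step 2(a) of Appendix B.1.

## 5 Conclusion

We determined the cost of removing rotational symmetry from well-conditioned low-rank recovery. Leaving $s$ redundant directions costs a factor of order $nr/(s+1)$ in both conditioning and basin depth, and nonlinear mappings cannot improve on pinning entries. In this setting, a reduction that accelerates convergence must use information about the solution beyond its symmetry.

## A A Gentle Start

Consider $f(x,y,z)=y^2+z^2/2$ and the reduction $z=\tau x$, with $\tau>0$. The solution manifold is the $x$-axis, and the normal Hessian has eigenvalues $1$ and $2$. The eigenvector for $1$ is $(0,0,1)$. Its projection onto $\mathcal M$ has length $\tau/\sqrt{1+\tau^2}<1$. Both the non-tangency and the spectral gap hypotheses of [1, Theorem 3] therefore hold.

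However, $F=y^2+\tau^2x^2/2$ has Hessian eigenvalues $2$ and $\tau^2/(1+\tau^2)$ in the pullback metric. The Morse–Bott constant decreases, and the condition number rises from $2$ to $2(1+\tau^{-2})$. The cause is a feasible direction that is nearly tangent to $\mathcal S$.

Here one could repair the reduction by pinning $x$ instead. Theorem 2 shows that in low-rank recovery no single repair works for most targets.

## B Proof of Main Theorems

The lemmas used here are proved in Appendix C. For a positive semidefinite matrix $M'$ of rank $r$, write
$$
\varrho_{M'}(X)=\|XX^\top-M'\|.
$$
Let $\mathcal U_{M'}(t)$ be the union of the components of $\{X\in\mathcal M:\varrho_{M'}(X)<t\}$ that contain a zero of $\varrho_{M'}$. This is $\mathcal B_F(t^2/4)$ for the plain loss with target $M'$. The *flow towards $M'$* is the negative gradient flow of $\varrho_{M'}^2/4$ on $\mathcal M$.

### B.1 Proof of Theorem 1

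Let $m$ be the least positive integer with $m(m-1)/2>s$. Then $2\le m\le r$. Minimality gives $(m-1)(m-2)\le2s$, which implies $m^2\le5(s+1)$. Set
$$
\rho=\sqrt h\le R_0/3,\qquad \delta=a\rho/72\le\rho/72 .
$$

Call $Y\in\mathbb R^{n\times r}$, and also its target $YY^\top$, *good* if:

- the singular values of $Y$ lie in $[\frac12,\frac32]$;
- $Y$ is outside the null set $\mathcal Z$ of Lemma 3;
- $D(F)>\rho^2$ for every loss in $\mathcal F_\alpha$ with target $YY^\top$.

The set $A$ of good factors is invariant under right multiplication by $O(r)$. We must show that $\mathbb P(X^\star\in A)\le e^{-u}$.

Append $m$ independent Gaussian columns to $X^\star$, obtaining $W\in\mathbb R^{n\times(r+m)}$ with independent $N(0,1/n)$ entries. Then $X^\star=WV_0$ with $V_0=\binom{I_r}{0}$. Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^r$. Let $T\cong\mathbb{RP}^{2m-1}$ be the projective space of $\mathbb R^m\oplus\mathbb R^m\subset\mathbb R^r\oplus\mathbb R^m$.

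For a unit vector $w$, let $J(w)=I-2ww^\top$. For $w\in T$, define
$$
X_w=WJ(w)V_0,\qquad M_w=X_wX_w^\top,\qquad \varrho_w=\varrho_{M_w}. \tag{1}
$$
For $e\in\mathbb{RP}^{m-1}$, put $w(e,\theta)=[\,e\sin\theta:e\cos\theta\,]$. Then
$$
X_{w(e,0)}=X^\star,\qquad X_{w(e,\pi/2)}=X^\star J(e). \tag{2}
$$
Thus $\theta\mapsto M_{w(e,\theta)}$ is a loop based at $M$.

**Claim.** *If $X^\star\in A$, then some $M_w$ is at distance at least $\delta$ from every good target.*

In Steps 1–4 we fix $W$ and suppose, for a contradiction, that $X^\star\in A$ and every $M_w$ is at distance less than $\delta$ from a good target.

**Step 1. Nearby basins agree.** Consider the compact set
$$
\mathcal C=\{(w,X)\in T\times\mathcal M:\varrho_w(X)\le\rho/2\}.
$$
Call $(w,X)\in\mathcal C$ *attached* if $X\in\mathcal U_{M'}(\rho)$, where $M'$ is a good target with $\|M'-M_w\|<\delta$.

This does not depend on the choice of $M'$. Suppose $X\in\mathcal U_{M'}(\rho)$ and let $M''$ be another choice. Since $\varrho_{M'}(X)<3\rho/4$, Lemma 2(a) gives $X\in\mathcal U_{M'}(3\rho/4)$. By Lemma 4, the component of $X$ in that set contains a zero of $\varrho_{M''}$. On this component, $\varrho_{M''}<3\rho/4+2\delta<\rho$. Hence $X\in\mathcal U_{M''}(\rho)$.

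Being attached is locally constant on $\mathcal C$. Indeed, the same $M'$ serves for nearby $w$, and $\mathcal U_{M'}(\rho)$ is open and closed in $\{\varrho_{M'}<\rho\}$. The attached pairs therefore form a compact set $\mathcal E$, and any path in $\mathcal C$ that starts in $\mathcal E$ stays in $\mathcal E$. Write $\mathcal E(t)$ for the attached pairs with $\varrho_w(X)\le t$.

**Step 2. A continuous corrector.** We construct a homotopy in $\mathcal E$ that fixes $w$, starts at the inclusion of $\mathcal E(\rho/4)$, and ends with a map into $\mathcal E(\rho/8)$. There are two cases.

*(a) Suppose $a=(s+1)^{-1/2}$.* Then $4m\delta\le4\sqrt5\rho/72<\rho/8$.

Since $\dim T=2m-1$, there is a finite open cover $O_1,\dots,O_L$ of $T$ with multiplicity at most $2m$, together with good targets $M_l$ such that $\|M_w-M_l\|<\delta$ on $O_l$. Take a subordinate partition of unity $\psi_l$ and put $\chi_l=\psi_l/\max_i\psi_i$. By Lemma 2(a), there is a time $t_*$ in which, for every $l$, the flow towards $M_l$ takes $\mathcal U_{M_l}(\rho)$ into $\{\varrho_{M_l}\le\delta\}$.

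At homotopy parameter $\tau\in[0,1]$, apply the flows towards $M_1,\dots,M_L$ in order, running the $l$-th for time $\tau t_*\chi_l(w)$. The result is continuous in $(w,X,\tau)$.

At most $2m$ flows run for a positive time. Each is nonincreasing for its own $\varrho_{M_l}$, so it increases $\varrho_w$ by at most $2\delta$. Thus $\varrho_w\le\rho/4+4m\delta<\rho/2$ throughout, and the pair stays attached. At $\tau=1$, some flow runs for the full time $t_*$, after which $\varrho_w\le2\delta$. The remaining flows leave $\varrho_w\le4m\delta<\rho/8$.

*(b) Suppose $a=\alpha$.* We first show that no attached pair with $\rho/8\le\varrho_w(X)\le\rho/4$ has $X$ critical for $\varrho_w^2|_{\mathcal M}$.

Suppose one does. Choose a good $M'$ with $\|M'-M_w\|<\delta$, and put $\Delta=XX^\top-M'$. Then $\|\Delta\|\ge\rho/9$. There is a self-adjoint operator $\mathcal K$ on symmetric matrices, namely a multiple of a reflection or of the identity, with
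$$
\mathcal K\Delta=M'-M_w,\qquad \|\mathcal K\|_{\rm op}=\frac{\|M'-M_w\|}{\|\Delta\|}\le\frac\alpha8 .
$$
The loss with target $M'$ and operator $\mathcal H=I+\mathcal K$ belongs to $\mathcal F_\alpha$. Its ambient gradient at $X$ is
$$
\mathcal H(\Delta)X=(XX^\top-M_w)X,
$$
which is the ambient gradient of $\varrho_w^2/4$. So $X$ is a spurious critical point of its reduction $F$. But $F\le\frac38\varrho_{M'}^2$, so $X\in\mathcal U_{M'}(\rho)\subset\mathcal B_F(\rho^2)$. This contradicts $D(F)>\rho^2$.

By compactness, the gradient of $\varrho_w^2|_{\mathcal M}$ is bounded away from zero on these pairs. The flow towards $M_w$, run for a sufficiently long time independent of $(w,X)$, is the required homotopy.

**Step 3. Transport around the loops.** For $(w,X)\in\mathcal C$, the matrix $X_w^\top X$ is invertible. To see this, note that the $r$-th eigenvalue of $M_w$ is at least $\frac14-\delta$. If $X^\top X_wv=0$ with $v\ne0$, then $z=X_wv\ne0$ satisfies
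$$
z^\top(M_w-XX^\top)z\ge(\tfrac14-\delta)\|z\|^2,
$$
contradicting $\varrho_w(X)\le\rho/2$.

Define $g:\mathcal S_F\to GL(r)$ by $g(X)=X^{\star\top}X$. Given a compact space $\Pi$ and a continuous map $\xi:\Pi\to\mathcal S_F$, we construct a continuous map $\xi':\mathbb{RP}^{m-1}\times\Pi\to\mathcal S_F$ such that
$$
g\circ\xi'\ \text{ is homotopic in }GL(r)\text{ to }\ (e,y)\mapsto J(e)\,g(\xi(y)). \tag{3}
$$

Divide $[0,\pi/2]$ into finitely many intervals on each of which $M_{w(e,\theta)}$ varies by at most $\rho/8$, uniformly in $e$. Start at the attached pair $(w(e,0),\xi(y))$. On each interval, first advance $\theta$ with $X$ fixed, and then apply the corrector. The first operation takes a pair in $\mathcal E(\rho/8)$ into $\mathcal E(\rho/4)$, and the second returns it to $\mathcal E(\rho/8)$.

At $\theta=\pi/2$ the target is again $M$, which is good, so the current point lies in $\mathcal U_M(\rho)$. Finish with the deformation retraction of Lemma 2(a), and call the endpoint $\xi'(e,y)$.

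This procedure is a homotopy in $\mathcal E$, continuous in $(e,y)$. Applying $(w,X)\mapsto X_w^\top X$ and using (2) gives a homotopy from $g(\xi(y))$ to $J(e)g(\xi'(e,y))$. Left multiplication by $J(e)$ proves (3).

**Step 4. The dimension contradiction.** Start with the inclusion of one point of $\mathcal S_F$. Apply Step 3 for $i=2,\dots,m$, restricting the new parameter $e_i$ to $\mathbb{RP}^{i-1}$. We obtain
$$
\xi:\mathbb{RP}^{m-1}\times\dots\times\mathbb{RP}^1\to\mathcal S_F
$$
such that $g\circ\xi$ is homotopic to $J(e_m)\cdots J(e_2)g_0$, for a constant $g_0\in GL(r)$.

By Lemma 6, this map is nonzero on mod 2 homology in degree $m(m-1)/2>s$. But it factors through $\mathcal S_F$, which is an $s$-dimensional manifold by Lemma 4. This contradiction proves the Claim.

**Step 5. The probability bound.** We may assume $A\ne\emptyset$. The function $\phi=\operatorname{dist}(\cdot,A)$ on $\mathbb R^{n\times r}$ is $1$-Lipschitz and $O(r)$-invariant. If $Y\in A$ and $\|X_w-Y\|<\delta/4$, then
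$$
\|M_w-YY^\top\|\le\big(3+\|X_w-Y\|\big)\|X_w-Y\|<\delta .
$$
By the Claim, $X^\star\in A$ therefore implies
$$
\sup_{w\in T}|\phi(X_w)-\phi(X^\star)|\ge\frac\delta4=\frac{a\sqrt h}{288}.
$$
Since $m^2\le5(s+1)$, the right side exceeds $C_1(m+u)/\sqrt{nr}$ when the constant in $h$ is large enough. Lemma 5 bounds the probability by $e^{-u}$. ∎

### B.2 Proof of Theorem 2

Work on $\mathcal G$, and suppose $\kappa_F<\infty$. At $\bar X\in\mathcal S_F$, the intersection of $\mathrm T_{\bar X}\mathcal M$ with the normal space of $\mathcal S$ has dimension at least $nr-k-d>0$. Since $\nabla f(\bar X)=0$, the Hessian of $F$ there is the restriction of the Hessian of $f$. Lemma 1(c) gives $\beta_F\ge\frac18$.

Along a curve approaching $\bar X$ in a Hessian eigendirection with eigenvalue $\lambda>0$, the ratio $\|\nabla F\|^2/(2F)$ tends to $\lambda$. Hence $\mu_F\le\beta_F$, so $\kappa_F\ge1$.

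Let $h$ be as in Theorem 1. If $h>h_0$, then $\kappa_F\ge1\ge h_0R^2/h$. If $h\le h_0$, then outside the exceptional event some $f\in\mathcal F_\alpha$ has $D(F)\le h$. Either $\kappa_F=\infty$, or Lemma 2(b) gives $\mu_F\le8h/R^2$ and so $\kappa_F\ge R^2/(64h)$. Substituting the value of $h$ proves the theorem. ∎

### B.3 Proof of Theorem 3

**Step 1. The pinned pattern.** The feasible manifold is a linear subspace. It meets $\mathcal S$, by the LQ decomposition of the top $r$ rows of $X^\star$. The pinned entries form a terminal segment of each row, which has two consequences.

1. If $X\in\mathcal M$ and $L$ is lower triangular, then $XL\in\mathcal M$.
2. If $X\in\mathcal M$ and $N\perp\mathcal M$, then $X^\top N$ is strictly upper triangular.

Let $j\le r-1$ be the last row containing a pinned entry, and put $\ell=r-j$. Counting the unpinned entries above the diagonal gives $s+1\le\ell(\ell+1)/2\le\ell^2$.

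Let $\sigma$ be the least singular value of the top $j+1$ rows of $X^\star$. It is the same for every point of $\mathcal S$. We use a bound of Chen and Dongarra [16, Proposition A.3]: a standard Gaussian $q\times r$ matrix with $2\le q\le r$ satisfies
$$
\mathbb P(\sigma_{\min}\le t)\le\Big(\frac{e\,t\sqrt r}{r-q+1}\Big)^{r-q+1}.
$$
Taking $q=j+1$ shows that, with probability at least $1-\eta$,
$$
\sigma^2\ge\frac{\eta^2(s+1)}{e^2\,nr}. \tag{4}
$$

Now work on $\mathcal G$ and (4). Let $X\in\mathcal N_R$, and choose $\bar X\in\mathcal S_F$ with $\|X-\bar X\|\le R$. Write $X=\bar XQ+E$, where $\bar XQ$ is a nearest point of $\mathcal S$. Then $\|E\|\le R$ and $\|\bar X(Q-I)\|\le2R$, so $\|Q-I\|\le4R$.

Put $G=\nabla f(X)$. The matrix $X^\top G$ is symmetric, and $\nabla F$ is the orthogonal projection of $G$ onto $\mathcal M$.

**Step 2. The case $\|E\|\le\sigma/2$.** Write $G=\nabla F+N$. The matrix $N$ is supported on the top $j$ rows, and the top $j+1$ rows of $X$ have least singular value at least $\sigma/2$. By property 2 and the symmetry of $X^\top G$,
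$$
\frac{\sigma}{\sqrt2}\|N\|\le\sqrt2\,\|X^\top N\|=\|X^\top N-N^\top X\|\le2\|X\|_{\rm op}\|\nabla F\|\le4\|\nabla F\|.
$$
Since $\sigma\le\frac32$, it follows that $\|G\|\le8\|\nabla F\|/\sigma$. Lemma 1(b) gives $\|G\|\ge\|E\|/40$, so $\|\nabla F\|\ge\sigma\|E\|/320$.

**Step 3. The case $\|E\|>\sigma/2$.** Decompose $I-Q^\top=\Omega+L$, with $\Omega$ skew-symmetric and $L$ lower triangular. Then $\|\Omega\|\le4\sqrt2R$. By property 1 and the identity $\bar X=(X-E)Q^\top$,
$$
V:=X-\bar X-XL=X\Omega+EQ^\top
$$
belongs to $\mathcal M$, and $\|V\|\le1$. Since $\langle G,X\Omega\rangle=0$, Lemma 1(b) yields
$$
\|\nabla F\|\ge\langle G,V\rangle=\langle G,EQ^\top\rangle\ge\Big(\frac1{40}-48R\Big)\|E\|^2\ge\frac{\sigma\|E\|}{160}.
$$

**Step 4. Conclusion.** Since $F\le6\|E\|^2$, both cases give $\mu_F\ge c\sigma^2$. As $\mathcal M$ is linear, Lemma 1(b) also gives $\beta_F\le C$. Together with (4), this bounds $\kappa_F$. Lemma 2(b) with $R=R_0$ bounds $D(F)$. ∎

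### B.4 Proof of Corollaries 1 and 2

For Corollary 1, Lemma 2(c) gives a spurious critical point in $\mathcal B_F(2h)$. If it lies outside $\mathcal N_R$, a path joining it to $\mathcal S_F$ within $\mathcal B_F(2h)$ contains a point $X_0$ at distance $R$ from $\mathcal S_F$. If $X_t\in\mathcal N_{R/2}$, the Cauchy–Schwarz inequality gives
$$
\frac{R^2}4\le t\sum_{i<t}\operatorname{dist}(X_i,X_{i+1})^2\le\frac{t\,F(X_0)}\gamma\le\frac{2ht}\gamma .
$$

For Corollary 2, apply Theorem 2 with $\alpha=0$ and $u=\log(K/\eta)$, and take a union bound. ∎

## C Supporting Lemmas

### C.1 Local Estimates and Gradient Flow

**Lemma 1 (The Unreduced Problem).** *Assume $\mathcal G$ and $f\in\mathcal F_{1/2}$. Write $X=\bar X+E$, with $\bar X$ a nearest point of $\mathcal S$, and put $\Delta=XX^\top-M$.*

*(a) We have $\|E\|\le\sqrt5\|\Delta\|$.*

*(b) If $\|E\|\le R_0$, then*
$$
f\le6\|E\|^2,\qquad\|\nabla f\|\le12\|E\|,\qquad\langle\nabla f,E\rangle\ge\|E\|^2/40,\qquad\|\nabla^2f\|_{\rm op}\le C.
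$$

*(c) If $V$ is normal to $\mathcal S$ at $\bar X$, then $\nabla^2f(\bar X)[V,V]\ge\|V\|^2/8$.*

**Proof.** Part (a) follows from the inequality $\|\Delta\|^2\ge2(\sqrt2-1)\sigma_r(X^\star)^2\|E\|^2$ of [15, Lemma 5.4].

For (b), we have $\|\Delta\|\le4\|E\|$ and $\|X\|_{\rm op}\le2$. With $S=VX^\top+XV^\top$,
$$
\nabla f=\mathcal H(\Delta)X,\qquad\nabla^2f[V,V]=\tfrac12\langle S,\mathcal HS\rangle+\langle\mathcal H\Delta,VV^\top\rangle .
$$
These give the upper bounds. Since $EX^\top+XE^\top=\Delta+EE^\top$, part (a) gives
$$
\langle\nabla f,E\rangle\ge\tfrac12\|\Delta\|\big(\tfrac12\|\Delta\|-\tfrac32\|E\|^2\big)\ge\tfrac18\|\Delta\|^2\ge\tfrac1{40}\|E\|^2.
$$

For (c), normality means that $\bar X^\top V$ is symmetric. At $X=\bar X$ we then have $\|S\|^2=2\|V\bar X^\top\|^2+2\|\bar X^\top V\|^2\ge\|V\|^2/2$. ∎

**Lemma 2 (Basins).** *Suppose $\mathcal S_F\ne\emptyset$.*

*(a) If $F$ is $\mu$-PŁ on $\mathcal B_F(h)$, then its negative gradient flow there satisfies $F(X_t)\le e^{-2\mu t}F(X_0)$ and defines a deformation retraction onto $\mathcal S_F$. Moreover, $\mathcal B_F(h')=\mathcal B_F(h)\cap\{F<h'\}$ for $0<h'\le h$.*

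*(b) We have $D(F)\ge\mu_FR^2/8$.*

*(c) If $0<D(F)<h$, then $\mathcal B_F(h)$ contains a spurious critical point.*

**Proof.** The gradient field is $C^1$ and the closed sublevel sets are compact, so the flow exists for all positive times. While (PŁ) holds along a nonconstant flow line,
$$
\frac{d}{dt}F\le-2\mu F,\qquad\|\dot X_t\|\le-\frac d{dt}\sqrt{2F/\mu}. \tag{5}
$$

For (a), the flow preserves each component of $\{F<h\}$. By (5), it converges uniformly on $\mathcal B_F(h)$ to a map into $\mathcal S_F$, so it extends continuously to $t=\infty$. A flow line joins its starting point to $\mathcal S_F$ without increasing $F$, which proves the last assertion.

For (b), we may assume $\mu_F>0$. Suppose a point at distance $R/2$ from $\mathcal S_F$ has $F<\mu_FR^2/8$. By (5), its flow line has length less than $R/2$ while it remains in $\mathcal N_R$. It therefore never leaves $\mathcal N_R$, and converges to a zero at distance less than $R/2$, which is impossible. By connectedness, $\mathcal B_F(\mu_FR^2/8)\subset\mathcal N_{R/2}$, where (PŁ) holds.

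For (c), choose $h'$ with $D(F)<h'<h$. The set $\overline{\mathcal B_F(h')}\setminus\mathcal B_F(D(F)/2)$ is compact, lies in $\mathcal B_F(h)$, and contains no zero. If it contained no critical point, $\|\nabla F\|^2/F$ would be bounded away from zero on it. Then (PŁ) would hold on $\mathcal B_F(h')$, a contradiction. ∎

### C.2 Persistence of Minimisers

**Lemma 3 (Generic Dimension).** *For each reduction mapping there is an $O(r)$-invariant null set $\mathcal Z$ such that, for $Y\notin\mathcal Z$, the set $\mathcal M\cap YO(r)$ contains no $C^1$ submanifold of dimension $s+1$.*

**Proof.** Let $\mathcal Z$ consist of those $Y$ for which such a submanifold exists. In the coordinates $x_1$, the projection of this submanifold onto some $s+1$ coordinates has nonempty interior. It therefore meets an affine subspace $\Lambda$ obtained by fixing these coordinates at rational values.

Thus $Y\in\Phi(\Lambda)O(r)$. This set is a $C^1$ image of a manifold of dimension $(nr-k-s-1)+d=nr-1$, so it is null. There are countably many choices of $\Lambda$. ∎

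**Lemma 4 (A Basin Contains Factors of All Nearby Targets).** *Let $Y\notin\mathcal Z$ have singular values in $[\frac12,\frac32]$, and put $M=YY^\top$. Suppose the plain reduced loss is PŁ on the nonempty set $\mathcal U_M(t)$, where $t\le R_0/3$. Then $\mathcal S_F$ is a closed manifold of dimension $s$. Moreover, every component of $\mathcal U_M(t)$ contains a factor of every rank-$r$ positive semidefinite $M'$ with $\|M'-M\|<t$.*

**Proof.** Let $\mathcal P$ be the manifold of positive semidefinite matrices of rank $r$, which has dimension $q=nr-d$. Put $\pi(X)=XX^\top$ and
$$
\mathcal O=\{M'\in\mathcal P:\|M'-M\|<t\}.
$$
Every $X$ with $\varrho_M(X)<t$ has rank $r$. By Lemma 1(a,b), $\varrho_M$ decreases along the ambient segment from such an $X$ to its nearest point of $\mathcal S$. Hence $\mathcal O$ is connected.

We use the following result of Rebjock and Boumal [2]. If a $C^2$ function is PŁ near a minimiser, then its minimisers locally form a $C^1$ manifold whose tangent space is the kernel of the Hessian. By Lemma 3, this kernel has dimension at most $s$ at each point of $\mathcal S_F$.

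The kernel is also that of $d(\pi|_{\mathcal M})$, and $\dim\mathcal M=q+s$. So this differential has rank $q$. Thus $M$ is a regular value, and $\mathcal S_F$ is a closed $s$-manifold.

Let $\mathcal W$ be a component of $\mathcal U_M(t)$. The map $\pi:\mathcal W\to\mathcal O$ is proper, because $\mathcal W$ is closed in $\pi^{-1}(\mathcal O)$. Its fibre $\Sigma$ over $M$ is a nonempty closed manifold, and is a retract of $\mathcal W$ by Lemma 2(a). Hence $[\Sigma]\ne0$ in $H_s(\mathcal W;\mathbb Z_2)$.

The class of a regular fibre of a proper map is Poincaré dual to $\pi^*\omega$, where $\omega$ generates $H^q_c(\mathcal O;\mathbb Z_2)\cong\mathbb Z_2$. If $\pi$ omitted a point of $\mathcal O$, properness would make it omit a neighbourhood of that point. Representing $\omega$ with support in this neighbourhood would give $\pi^*\omega=0$, a contradiction. So $\pi(\mathcal W)=\mathcal O$. ∎

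### C.3 Concentration over the Test Family

**Lemma 5 (Oscillation of Invariant Functions).** *Let $\phi:\mathbb R^{n\times r}\to\mathbb R$ be $1$-Lipschitz and invariant under right multiplication by $O(r)$. For the family (1) and every $u\ge0$,*
$$
\mathbb P\Big(\sup_{w\in T}|\phi(X_w)-\phi(X^\star)|>C_1\frac{m+u}{\sqrt{nr}}\Big)\le e^{-u}.
$$

**Proof.** We first show that, for even $p\ge2$,
$$
\|\phi(X_w)-\phi(X_{w'})\|_p\le\frac{4p}{\sqrt{nr}}\operatorname{dist}_T(w,w'). \tag{6}
$$
Radial mollification preserves both hypotheses and converges uniformly, so we may take $\phi$ smooth.

Along a unit-speed geodesic $w_\tau$, the matrix $V=J(w_\tau)V_0$ has orthonormal columns and $\|\dot V\|\le4$. At a fixed $\tau$, complete it to an orthogonal matrix $[V,V_\perp]$. Write $\dot V=V\Omega+V_\perp B$, where $\Omega$ is skew-symmetric and $\|B\|\le4$.

The matrices $X=WV$ and $Y=WV_\perp$ are independent, with independent $N(0,1/n)$ entries. Put $G=\nabla\phi(X)$, so that $\|G\|\le1$. Invariance gives $\langle G,X\Omega\rangle=0$, and hence
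$$
\frac d{d\tau}\phi(WV)=\langle GB^\top,Y\rangle .
$$
Conditioning on $X$ bounds the $L^p$ norm of this derivative by $\sqrt{p/n}\,\big\|\,\|GB^\top\|\,\big\|_p$.

Since $\nabla\phi(XQ)=GQ$, the matrix $G$ has the same law as $GQ$ for an independent Haar-distributed $Q\in O(r)$. Let $g_i,y_i$ be the singular values and right singular vectors of $G$, and let $b_l,z_l$ be those of $B$. Then
$$
\|GQB^\top\|^2=\sum_{i,l}g_i^2\,b_l^2\,(y_i^\top Qz_l)^2 .
$$
For fixed unit vectors $y,z$,
$$
\mathbb E(y^\top Qz)^p=\frac{(p-1)!!}{r(r+2)\cdots(r+p-2)}\le(p/r)^{p/2}.
$$
Minkowski's inequality in $L^{p/2}$, conditional on $G$, now gives $\big\|\,\|GB^\top\|\,\big\|_p\le4\sqrt{p/r}$. Integrating over $\tau$ proves (6).

Choose $w_0$ with $X_{w_0}=X^\star$. Take $2^{1-i}$-nets $T_i$ of $T$ with $T_0=\{w_0\}$ and $|T_i|\le(C2^i)^{2m}$. Join each point of $T_i$ to a nearest point of $T_{i-1}$. For even $p\ge4m$, continuity and (6) give
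$$
\Big\|\sup_w|\phi(X_w)-\phi(X^\star)|\Big\|_p
\le\sum_{i\ge1}|T_i|^{1/p}\,\frac{4p\,2^{2-i}}{\sqrt{nr}}
\le\frac{Cp}{\sqrt{nr}},
$$
because $|T_i|^{1/p}\le(C2^i)^{1/2}$. Take the least even $p\ge4m+u$ and apply Markov's inequality. ∎

### C.4 Products of Reflections

**Lemma 6 (A Nonzero Homology Class).** *For $2\le m\le r$, the map*
$$
\mathbb{RP}^{m-1}\times\dots\times\mathbb{RP}^1\to GL(r),\qquad(e_m,\dots,e_2)\mapsto J(e_m)\cdots J(e_2),
$$
*is nonzero on mod 2 homology in degree $m(m-1)/2$.*

**Proof.** Let $J_1$ be the reflection in the first coordinate. We use the standard cell structure of $SO(r)$ from [17, Section 3.D]. Its mod 2 boundary maps vanish, and the product $(J(e_m)J_1)\cdots(J(e_2)J_1)$ carries the top cell of the domain onto one of its cells by a characteristic map. This product therefore has the stated property as a map into $SO(r)$.

Move the factors $J_1$ to the right using $J_1J(e)=J(J_1e)J_1$. This shows that the product agrees with the map in the lemma, up to a homeomorphism of the domain and a right translation. Finally, $SO(r)$ is a component of $O(r)$, and $GL(r)$ deformation retracts onto $O(r)$. ∎
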